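# Bits Instead of Payments: How Much Advice Consumer Utility Maximization Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consumer utility maximization when a truthful mechanism receives a $b$-bit prediction. The prediction comes from an error-free predictor that may share randomness with the mechanism. Let $\gamma_b$ be the best worst-case fraction of first-best welfare that the agents can keep as utility. For offline randomized mechanisms in every downward-closed single-parameter environment with $n$ agents, we prove
$$\gamma_b=\Theta(\min\{1,\,b\,\gamma_0\})\qquad\text{for all } b\ge 2\log\log n+O(1),$$
with absolute constants. So the factor lost to money burning is also the number of bits needed to make the loss constant, up to constant factors and an additive $\log\log n$.

For a single item we determine the number of bits up to an additive constant. A fraction $\gamma\in(\frac1{m+1},\frac1m)$, with $m$ a positive integer, takes $\frac1m\log n\pm O_\gamma(1)$ bits. A deterministic posted-price mechanism attains this in the online random-order model, if the predictor sees the arrival order. Offline, the same formula holds for every matroid, with its covering number in place of $n$. In particular, for fixed $\gamma<1$ and large $n/k$, allocating $k$ identical items takes $O(\log(n/k))$ bits in total. Online posted prices need $\Omega(k\log(n/k))$ bits.

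## 1 Introduction

Suppose a planner hands out a scarce good and can screen applicants only by making them wait, queue, or fill out forms. These payments benefit nobody, so the planner wants to maximize consumer utility: the value of the allocation minus the payments. With one item and $n$ agents, a truthful mechanism can guarantee only a $\Theta(1/\log n)$ fraction of the highest value [HR08].

Goldner, Mohan and Tsilivis [GMT26] showed that a prediction can remove this loss, and that the kind of prediction matters. Knowing the highest value does not help, while knowing who holds it gives a constant approximation. They ask which predictions suffice, how fine-grained these must be, and how the online and offline settings differ.

**Measuring Predictions.** Comparing particular kinds of prediction leaves open whether some other kind does better. We therefore allow every prediction and count its bits. A name takes $\log n$ bits, and $\log n$ is also the order of the loss that it removes. This agreement appears to break once there are several winners. With $k$ identical items the loss is only of order $\log(n/k)$, but listing the winners takes about $k\log(n/k)$ bits. We show that for offline mechanisms the agreement survives, because a list of winners is not the shortest useful prediction.

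**Our Work.** Our positive results assume that the predictor reads the true values and the public randomness. Online, it also reads the arrival order. The mechanisms are truthful and feasible whatever the prediction says. *Consistency* is the fraction of first-best welfare obtained as utility when the prediction is correct.

In Section 3 we treat a single item in the random-order model. Consistency $\gamma\in(\frac1{m+1},\frac1m)$ takes $\frac1m\log n\pm O_\gamma(1)$ bits (Theorem 1). Thus beating $1/2$ takes as many bits as a full name, while half as many get arbitrarily close to $1/2$. The lower bound holds even if the multiset of values is given for free. The mechanism is deterministic and, for distinct values, can also be made constant-robust (Corollary 2).

In Section 4 we prove our main result (Theorem 3), which concerns offline randomized mechanisms in any downward-closed single-parameter environment. No $b$-bit prediction improves the optimal prediction-free guarantee by more than a factor $O(b+1)$. For $b\ge2\log\log n+O(1)$, some prediction improves it by a factor $\Omega(b)$, until the guarantee reaches a constant. For matroids we obtain bounds that are tight up to $O_\gamma(1)$ bits whenever $1/\gamma$ is not an integer (Theorem 5).

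The prediction behind these offline results is a checksum of the values. It can be much shorter than the name of even one winner. We also show where this saving ends. With $k$ items and large $n/k$, constant consistency takes $\Omega(k\log(n/k))$ bits if prices are posted online, or if a constant fraction of the predictor's data is noise (Theorem 6).

### 1.1 Related Work

**Utility Maximization.** Hartline and Roughgarden [HR08] proved the logarithmic gap between utility and welfare for identical items. Fotakis et al. [FTTZ16] bound the gap by the logarithm of the number of outcomes, up to a constant. Ganesh and Hartline [GH25] bound it by $(1+o(1))\ln n$ for independent priors under any feasibility constraint. Recent work approximates optimal utility for multidimensional buyers [GLT26, CLW26]. These results do not use predictions.

**Predictions.** Mechanism design with predictions began with [ABGOT22, XL22]. It has since been studied online [BGTZ23] and with a recommended outcome as the prediction [CSV24].

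The closest works to ours are [GMT26] and Qiao and Valiant [QV23], both for one item. In the random-order model, [QV23] show that the optimal consistency is $\Theta(1/\log n)$ given the highest value, and $\Theta(\log\log n/\log n)$ given the multiset of values. Our hard instances adapt the memoryless distributions of [HR08, QV23]. Counting bits, and taking a union bound over advice strings, are standard in online advice complexity [BFKLM17].

**Checksums.** Aggarwal et al. [AFGHIS05] used hat-guessing puzzles to derandomize auctions, and Hamming codes are a classical tool for such puzzles [LS05]. Vaccari [V26] uses a short modular tally of the true types to detect a unilateral misreport and cancel trade. This supports truthful reporting as an ex post equilibrium. We use a checksum to keep serving an agent who underbids, which lowers her payment in a dominant-strategy mechanism.

## 2 Preliminaries

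There are $n$ agents with public names and private values $v\in\mathbb R_{\ge0}^n$. An *environment* is a downward-closed family $\mathcal F\subseteq2^{[n]}$ of feasible sets that contains all singletons. Let $P$ be the convex hull of their indicator vectors. If $0\le y\le x$ and $x\in P$, then $y\in P$. The *covering number* $\chi$ is the least number of feasible sets that partition $[n]$. For $k$ identical items, $\chi=\lceil n/k\rceil$.

Mechanisms are dominant-strategy truthful in expectation over their private coins, are individually rational, and never pay agents. An allocation rule $x:\mathbb R_{\ge0}^n\to P$ is *monotone* if each $x_i$ is nondecreasing in bid $i$. By Myerson's characterization [M81], exactly the monotone rules are implementable, and agent $i$ then has utility
$$u_i(v)=\int_0^{v_i}x_i(z,v_{-i})\,dz. \tag{1}$$
The objective is $U(v)=\sum_iu_i(v)$. We use two benchmarks.

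1. **First-best** is $\mathrm{FB}(v)=\max_{S\in\mathcal F}\sum_{i\in S}v_i$.
2. **Optimal lottery**, for one item, is $\mathrm{OPT}_L(v)$. It is the maximum over prices $p\ge0$ of the average of $v_i-p$ among agents with $v_i>p$.

A *$b$-bit scheme* has three parts:

- a public random seed $\omega$, independent of the values;
- a predictor that maps $(v,\omega)$ to one of at most $2^b$ messages;
- a truthful mechanism for each seed and message, defined and feasible at every bid vector.

Bids do not affect the message. The scheme is **$\gamma$-consistent** if its expected utility is at least $\gamma\,\mathrm{FB}(v)$ for every $v$. A single-item scheme is **$\rho$-robust** if its expected utility is at least $\rho\,\mathrm{OPT}_L(v)$ for every $v$, however the message is chosen.

Let $\gamma_b=\gamma_b(\mathcal F)$ be the supremum of the consistencies of $b$-bit schemes. In particular, $\gamma_0$ is the best guarantee without predictions.

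In an *online* scheme the agents arrive in uniformly random order. Each is offered a price in $[0,\infty]$ and reports her bid. The price may depend on the message, the seed, private coins, the names seen so far, and earlier bids. The predictor may see the arrival order, and its message is given at the start. An online scheme is *deterministic* if it uses no seed and no coins.

We write $\log$ for $\log_2$ and multiply vectors coordinatewise. The random set $R_p$ contains each agent independently with probability $p$. The set $O(w)\in\mathcal F$ has maximum weight under $w$, with ties broken by a fixed order on $\mathcal F$. Raising $w_i$ never removes $i$ from $O(w)$.

## 3 Short Predictions for Online Random Order Arrival

In this section there is one item. The best consistency turns out to grow in steps as the prediction gets longer.

**Theorem 1.** *Let $m\ge1$ be an integer.*

*(a) For every $\varepsilon\in(0,1)$, there is a $\frac{1-\varepsilon}m$-consistent deterministic online scheme with $m\lceil(n/\varepsilon)^{1/m}\rceil$ messages.*

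*(b) Every online $b$-bit scheme has consistency at most*
$$\frac1{m+1}\left(1+\frac{m\,2^b}{\lfloor n^{1/m}\rfloor}\right),$$
*even if the mechanism is also told the multiset of values.*

*Hence, for $\frac1{m+1}<\gamma<\frac1m$, the least number of bits in a $\gamma$-consistent online scheme is $\frac1m\log n\pm O_\gamma(1)$.*

### 3.1 Warm-up: A Ladder of Prices

The idea is to climb from price zero to the highest value in $m$ steps, and to let the predictor choose the largest step.

**Ladder Mechanism $\mathcal M_{\rm ladder}$.** Fix an integer $J$ and set $p_0=0$. The arrivals are divided into rounds $r=1,\dots,m$.

1. An agent arriving in round $r$ is a *candidate* if her bid exceeds $p_{r-1}$.
2. The round ends after $J$ candidates, or when no agents remain. Then $p_r$ is the maximum of $p_{r-1}$ and the candidates' bids.
3. On message $(r,j)$, the item goes to the $j$-th candidate of round $r$, if there is one, at price $p_{r-1}$.

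This is a posted-price mechanism. The price is infinite until round $r$ has begun and has had $j-1$ candidates. From then on it is $p_{r-1}$.

*Proof of Theorem 1(a).* Take $J=\lceil(n/\varepsilon)^{1/m}\rceil$. The predictor picks a round maximizing $p_r-p_{r-1}$ and points to its highest candidate. The utility is then at least $p_m/m$.

Let $N_r$ be the number of agents with value above $p_r$. None of them has arrived by the end of round $r$. If $N_{r-1}\le J$, then $N_r=0$. Otherwise, given the earlier rounds, the candidates of round $r$ are a uniform $J$-subset of $N_{r-1}$ agents. The expected number of these agents that rank above all $J$ candidates is $(N_{r-1}-J)/(J+1)$, and ties only lower $N_r$.

Therefore $\mathbb E N_m\le n/(J+1)^m\le\varepsilon$. So $p_m=\mathrm{FB}(v)$ with probability at least $1-\varepsilon$. ∎

*Proof of Theorem 1(b).* Let $q=\lfloor n^{1/m}\rfloor$. Use values in $\{0,\dots,m+1\}$, with exactly $q^{m+1-j}$ of them at least $j$, for $j=1,\dots,m+1$. Assign these values to names uniformly at random. Then $\mathrm{FB}=m+1$, and the sequence of values is independent of the sequence of names.

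Fix a message $\mu$, the seed, the coins, and $j\in[m]$. Let $A$ be the event that the item sells at a price below $j$ to an agent of value at least $j$. Let $E_{\mu,j}\subseteq A$ be the event that this agent has value at least $j+1$.

On $A$, swap the winner's value with that of the last arrival of value at least $j$. The same position is still offered the same price and accepts. So the swap is a probability-preserving involution of $A$. It maps $E_{\mu,j}$ into the event that the last arrival of value at least $j$ has value at least $j+1$. Hence $\Pr[E_{\mu,j}]\le1/q$.

If the winner has integer value $z$ and pays $p$, at least $z-p-1$ integers $j$ satisfy $p<j\le z-1$. So the utility under message $\mu$ is at most $1+\sum_j\mathbf 1[E_{\mu,j}]$. The utility under the best message is therefore at most $1+\sum_{\mu,j}\mathbf 1[E_{\mu,j}]$. This has expectation at most $1+m2^b/q$. ∎

### 3.2 Adding Robustness

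We use Theorem 2 of [GMT26]. For distinct values, their deterministic online mechanism $\mathcal M_{\rm phase}$ obtains at least $\mathrm{OPT}_L/(625e)$. It serves none of the first $n/2e$ arrivals and ignores their relative order.

**Corollary 2.** *Suppose values are distinct, and let $c$ be an integer with $2\le c\le n/2e$. With as many messages as in Theorem 1(a), some deterministic online scheme is $(1-\frac1c)(1-\frac cn)\frac{1-\varepsilon}m$-consistent and $\frac1{625ec}$-robust.*

*Proof.* Reject the first $c$ arrivals. If the first of them has the smallest name among them, continue as $\mathcal M_{\rm phase}$. Otherwise run $\mathcal M_{\rm ladder}$ on the remaining agents.

The first branch has probability $1/c$, independently of the set of the first $c$ agents and of the order of the others. This gives robustness. In the second branch, the highest-valued agent is among the remaining agents with probability $1-c/n$. Theorem 1(a) then gives consistency. ∎

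## 4 Prediction-Augmented Mechanisms for General Environments

We now turn to offline mechanisms and state our main result. Set
$$s=\lceil8\ln(6n)\rceil,\qquad b_0=\lceil\log s\rceil+1=\log\log n+O(1).$$

**Theorem 3.** *In every downward-closed environment on $n$ agents,*
$$\gamma_b\le216\,(b+1)\,\gamma_0\quad\text{for all }b\ge0,\qquad\quad \gamma_b\ge\tfrac1{432}\min\{1,\,(b-b_0)\,\gamma_0\}\quad\text{for all }b>b_0 .$$
*In particular, $\gamma_b=\Theta(\min\{1,b\gamma_0\})$ for all $b\ge2b_0$.*

The proof compares both $\gamma_b$ and $\gamma_0$ with one parameter. It counts how many times the population must be randomly halved before half of the welfare is lost. Define
$$\eta(p)=\sup_{w\ge0,\ w\ne0}\frac{\mathbb E\,\mathrm{FB}(w\mathbf 1_{R_p})}{\mathrm{FB}(w)},\qquad \lambda=\min\{t\in\mathbb Z_{\ge1}:\eta(2^{-t})\le\tfrac12\}.$$
The function $\eta$ is nondecreasing, with $\eta(1)=1$ and $\eta(p)\le np$. So $\lambda$ is finite. Sampling in two stages gives $\eta(pp')\le\eta(p)\eta(p')$. Consequently
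$$\eta(2^{-(\lambda-1)})>\tfrac12\qquad\text{and}\qquad\eta(p)\le2p^{1/\lambda}. \tag{2}$$

Section 4.1 bounds every scheme in terms of $\lambda$. Section 4.2 shows how a checksum joins many allocation rules into one truthful mechanism. Section 4.3 constructs the rules to be joined.

### 4.1 A Limit on Every Prediction

**Lemma 1.** *For every integer $m\ge0$ and real $q>1$,*
$$\gamma_b\le\frac{1+2^b/(q-1)}{(m+1)\,\eta(q^{-m})}.$$
*In particular, $\gamma_b\le4(b+1)/\lambda$.*

*Proof.* Fix $w\ne0$ and let $v_i=w_iZ_i$. Here the $Z_i\in\{1,\dots,m+1\}$ are independent, with $\Pr[Z_i>j]=q^{-j}$ for $0\le j\le m$. Counting only agents with $Z_i=m+1$ gives
$$\mathbb E\,\mathrm{FB}(v)\ge(m+1)\,\mathbb E\,\mathrm{FB}(w\mathbf 1_{R_{q^{-m}}}).$$

Fix the seed, and let $x^\mu$ be the rule used on message $\mu$. By (1) and monotonicity, its utility is at most
$$\sum_iw_i\sum_{j=1}^{Z_i}x_i^\mu(jw_i,v_{-i})\le\mathrm{FB}(w)+D_\mu,\qquad\text{where } D_\mu=\sum_iw_i\sum_{j=1}^{Z_i-1}x_i^\mu(jw_i,v_{-i}).$$
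For $1\le j\le m$ we have $\Pr[Z_i>j]=\Pr[Z_i=j]/(q-1)$. By independence,
$$\mathbb ED_\mu\le\frac1{q-1}\,\mathbb E\sum_iw_ix_i^\mu(v)\le\frac{\mathrm{FB}(w)}{q-1}.$$
Whichever message is sent, the utility is at most $\mathrm{FB}(w)+\sum_\mu D_\mu$. Taking expectations, and then optimizing over $w$, proves the first claim.

For the second, take $q=2^{b+1}$ and $m=\lfloor(\lambda-1)/(b+1)\rfloor$. Then $2^b\le q-1$ and $m+1\ge\lambda/(b+1)$. Also $\eta(q^{-m})>1/2$ by (2). ∎

### 4.2 A Sufficient Prediction: A Checksum

By (1), a winner pays little exactly when she would also have won with a much lower bid. The obstacle is that, after lowering her bid, she looks like one of many losers, and they cannot all be served.

We therefore split the agents into blocks. A checksum tells the mechanism which block contains the agent whose bid differs from her value. The mechanism can then switch to a rule that favors that block. One checksum covers the possible deviations of all winners at once, which is why its length need not grow with their number.

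Fix $\alpha>1$. The *level* of $z>0$ is $\ell(z)=\lfloor\log_\alpha z\rfloor$, and its *rounding* is $\bar z=\alpha^{\ell(z)}$. By convention $\ell(0)=0$ and $\bar0=0$.

**Checksum Mechanism $\mathcal M_{\rm check}$.** The mechanism is built from:

- a partition $B_1,\dots,B_J$ of the agents, where blocks may be empty and $j(i)$ denotes the block of agent $i$;
- monotone rules $x^0,x^1,\dots,x^J$ with values in $P$, where $x^0$ depends only on the rounded bids;
- a prime $T$ and nonzero vectors $\phi_1,\dots,\phi_J\in\mathbb F_T^d$, none a multiple of another.

The predictor sends $\sigma(v)=\sum_i\ell(v_i)\,\phi_{j(i)}\in\mathbb F_T^d$. Given a message $\mu$ and bids $\beta$, define
$$f(\beta)=\begin{cases}x^0(\beta)&\text{if }\sigma(\beta)=\mu,\\ x^j(\beta)&\text{if }\sigma(\beta)-\mu\text{ is a nonzero multiple of }\phi_j,\\ 0&\text{otherwise.}\end{cases}$$
The allocation rule is $y_i(\beta)=\inf_{z\ge\beta_i}f_i(z,\beta_{-i})$.

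The vectors $\phi_j$ exist whenever $J\le(T^d-1)/(T-1)$. Taking the least such $d$ gives at most $T^2J$ messages. For $T=2$, a message of $b$ bits supports $J=2^b-1$ blocks.

**Lemma 2.** *For every message, $y$ is monotone and takes values in $P$. If $\mu=\sigma(v)$, then*
$$u_i(v)\ge\int_{\alpha^{1-T}\bar v_i}^{v_i}\min\{x_i^0(v),\ x_i^{j(i)}(z,v_{-i})\}\,dz .$$

*Proof.* Monotonicity holds because raising $\beta_i$ shrinks the range of the infimum. Feasibility holds because $0\le y(\beta)\le f(\beta)\in P$.

Now let $\mu=\sigma(v)$, let $v_i>0$, and write $j=j(i)$. Take any $z'\ge z\ge\alpha^{1-T}\bar v_i$. Then
$$\sigma(z',v_{-i})-\mu=(\ell(z')-\ell(v_i))\,\phi_j .$$

If this vector is nonzero, then $f_i(z',v_{-i})=x_i^j(z',v_{-i})\ge x_i^j(z,v_{-i})$.

If it is zero, then $\ell(z')-\ell(v_i)$ is a multiple of $T$ and is at least $1-T$. So it is nonnegative. Since $x^0$ is monotone and depends only on rounded bids, $f_i(z',v_{-i})=x_i^0(z',v_{-i})\ge x_i^0(v)$.

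Thus $y_i(z,v_{-i})$ is at least the minimum in the statement. Equation (1) finishes the proof. ∎

If every block is feasible, the mechanism can serve the deviator's entire block.

**Corollary 4.** *For $0<\varepsilon<1/2$, every downward-closed environment has a $(1-2\varepsilon)$-consistent offline scheme with $\log\chi+O(\log(1/\varepsilon))$ bits. It uses no randomness.*

*Proof.* Let $B_1,\dots,B_\chi$ be feasible sets partitioning the agents. Set $x^j=\mathbf 1_{B_j}$ and $x^0(\beta)=\mathbf 1_{O(\bar\beta)}$. Take $\alpha=1+\varepsilon$ and the least prime $T$ with $\alpha^{1-T}\le\varepsilon$, so that $T=O(\varepsilon^{-2})$. By Lemma 2, each $i\in O(\bar v)$ has utility at least $(1-\varepsilon)v_i$. These agents have total value at least $\mathrm{FB}(v)/(1+\varepsilon)$. ∎

### 4.3 The Mechanism for General Environments

With fewer than $\log\chi$ bits, the blocks cannot all be feasible. Rule $x^j$ will instead raise the bids in block $j$ by one level. This cancels a one-level underbid by a member of that block.

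The difficulty is that the other members are raised too. In a general environment this can replace the optimal set by an unrelated one, while Lemma 2 needs $x^0$ and $x^j$ to serve the same agents. We solve this by adding noise to the bids. Rule $x^0$ applies $s$ independent random raises, and rule $x^j$ uses the raise of block $j$ as one of them.

The next lemma shows that such noise costs only a constant fraction of welfare. The one after it shows that fixing one of the $s$ raises barely changes an agent's chance of winning.

**Lemma 3.** *Let $1\le a\le\lambda$ and $\alpha=2^{a/(4\lambda)}$. Let $G_1,\dots,G_n$ be i.i.d. nonnegative integer variables with $\Pr[G_i\ge t]\le2^{-at}$ for all integers $t\ge0$. Then for every $w\ge0$,*
$$\sum_iw_i\Pr[i\in O(w\alpha^G)]\ge\tfrac13\mathrm{FB}(w).$$
*Moreover, $(1-1/\alpha)\,\mathrm{FB}(\bar v)\ge\frac a{9\lambda}\mathrm{FB}(v)$ for every $v$.*

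*Proof.* For $t\ge1$ we have $\Pr[\alpha^{2G_i}>t]\le t^{-2\lambda}$. By (2), $\eta(t^{-2\lambda})\le2t^{-2}$. Since $\mathrm{FB}$ is a maximum of linear functions,
$$\mathbb E\,\mathrm{FB}(w\alpha^{2G})\le\int_0^\infty\mathbb E\,\mathrm{FB}\big(w\mathbf 1_{\{i:\,\alpha^{2G_i}>t\}}\big)\,dt\le\Big(1+\int_1^\infty\frac{2\,dt}{t^2}\Big)\mathrm{FB}(w)=3\,\mathrm{FB}(w).$$
Write $O=O(w\alpha^G)$. Using $G\ge0$ and then Cauchy–Schwarz,
$$\mathrm{FB}(w)^2\le\Big(\mathbb E\sum_{i\in O}w_i\alpha^{G_i}\Big)^2\le\Big(\mathbb E\sum_{i\in O}w_i\Big)\Big(\mathbb E\sum_{i\in O}w_i\alpha^{2G_i}\Big)\le3\,\mathrm{FB}(w)\,\mathbb E\sum_{i\in O}w_i .$$
This proves the first claim.

For the second, note that $\bar v\ge v/\alpha$ and $\alpha^2\le\sqrt2$. Hence $(\alpha-1)/\alpha^2\ge(\ln\alpha)/\sqrt2\ge a/(9\lambda)$. ∎

The next lemma is the relative-entropy argument familiar from parallel repetition [R98].

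**Lemma 4.** *Let $S_1,\dots,S_s$ be i.i.d. random subsets of $[n]$. Let $E$ be an event determined by them and invariant under permuting them. Put $\pi=\Pr[E]>0$ and $h(S)=\Pr[E\mid S_1=S]$. Then*
$$\mathbb E\,(\pi-h(S_1))^+\le\pi\sqrt{\frac{\ln(1/\pi)}{2s}}.$$

*Proof.* Let $\nu$ be the law of $S_1$, and let $Q$ be the joint law of the sets given $E$. Then $\mathrm{KL}(Q\,\|\,\nu^s)=\ln(1/\pi)$. Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. All marginals of $Q$ equal $Q_1$, so $\mathrm{KL}(Q_1\|\nu)\le\ln(1/\pi)/s$.

The density of $Q_1$ with respect to $\nu$ is $h/\pi$. So their total variation distance is $\mathbb E(1-h(S_1)/\pi)^+$. Pinsker's inequality gives the bound. ∎

We can now prove the main theorem.

*Proof of Theorem 3.* We first bound $\gamma_0$ from below, and then $\gamma_b$.

**Without predictions.** Take $a=1$ and $\alpha$ as in Lemma 3. Let the $G_i$ be private coins with $\Pr[G_i\ge t]=2^{-t}$. Use the monotone rule $x_i(\beta)=\Pr[i\in O(\bar\beta\alpha^G)]$.

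Given $G_i\ge1$, which has probability $1/2$, the variable $G_i-1$ has the law of $G_i$. Hence $x_i(z,v_{-i})\ge x_i(v)/2$ for $z\in[\bar v_i/\alpha,\bar v_i)$. By (1) and Lemma 3,
$$U(v)\ge\frac12\Big(1-\frac1\alpha\Big)\sum_i\bar v_ix_i(v)\ge\frac{\mathrm{FB}(v)}{54\lambda}.$$
Together with Lemma 1, this gives
$$\frac1{54\lambda}\le\gamma_0\le\frac4\lambda. \tag{3}$$
It follows that $\gamma_b\le4(b+1)/\lambda\le216(b+1)\gamma_0$.

**The scheme for $b>b_0$.** Set
$$J=2^b-1,\qquad T=2,\qquad a=\min\{\lambda,\,b-b_0\},\qquad\alpha=2^{a/(4\lambda)}.$$
The seed places each agent in an independent, uniformly random block. Let $S_1,\dots,S_s$ be independent copies of $R_{1/J}$, drawn from private coins. Put
$$G=\mathbf 1_{S_1}+\mathbf 1_{S_2}+\dots+\mathbf 1_{S_s},\qquad G^j=\mathbf 1_{B_j}+\mathbf 1_{S_2}+\dots+\mathbf 1_{S_s}.$$
Run $\mathcal M_{\rm check}$ with the rules
$$x_i^0(\beta)=\Pr[i\in O(\bar\beta\alpha^G)],\qquad x_i^j(\beta)=\Pr[i\in O(\bar\beta\alpha^{G^j})],$$
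where the probabilities are over $S_1,\dots,S_s$ only. These rules are monotone, take values in $P$, and depend only on rounded bids.

**Welfare of $x^0$.** Since $s\le2^{b_0-1}$ and $J\ge2^{b-1}$, we have $s/J\le2^{-a}$. So $\Pr[G_i\ge t]\le(s/J)^t\le2^{-at}$, and Lemma 3 applies.

Write $\pi_i=x_i^0(v)$, which does not depend on the seed. Let $H=\{i:\pi_i\ge1/(6n)\}$. Because $\sum_i\bar v_i\le n\,\mathrm{FB}(\bar v)$,
$$\sum_{i\in H}\bar v_i\pi_i\ge\Big(\frac13-\frac16\Big)\mathrm{FB}(\bar v)=\frac16\mathrm{FB}(\bar v). \tag{4}$$

**Utility of one agent.** Fix $i\in H$ with $v_i>0$, and let $h_i(S)=\Pr[i\in O(\bar v\alpha^G)\mid S_1=S]$. A bid $z\in[\bar v_i/\alpha,\bar v_i)$ is exactly one level below $v_i$, and the raise of her block restores that level. Hence
$$x_i^{j(i)}(z,v_{-i})=h_i(B_{j(i)}\setminus\{i\}).$$
Over the seed, $B_{j(i)}\setminus\{i\}$ has the law of $S_1$ conditioned on $i\notin S_1$. This conditioning event has probability at least $1/2$. By Lemma 4 and the choice of $s$,
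$$\mathbb E\big(\pi_i-h_i(B_{j(i)}\setminus\{i\})\big)^+\le2\pi_i\sqrt{\frac{\ln(6n)}{2s}}\le\frac{\pi_i}2 .$$
So on this interval of bids, the minimum in Lemma 2 has expectation at least $\pi_i/2$. Therefore $\mathbb Eu_i\ge\frac12(1-1/\alpha)\bar v_i\pi_i$.

**Total utility.** Sum over $H$, and use (4) and the second claim of Lemma 3:
$$\gamma_b\ge\frac1{12}\cdot\frac a{9\lambda}=\frac1{108}\min\Big\{1,\frac{b-b_0}\lambda\Big\}.$$
By (3), $1/\lambda\ge\gamma_0/4$, which gives the stated bound. ∎

### 4.4 Sharp Bounds for Matroids

For matroids we can remove the constant factors and the additive $\log\log n$. The steps of Theorem 1 reappear, and they depend on the matroid only through $\chi$.

**Theorem 5.** *Let $m\ge1$ be an integer and $\frac1{m+1}<\gamma<\frac1m$. In every matroid environment, the least number of bits in a $\gamma$-consistent offline scheme is*
$$\frac{\log\chi}m\pm O_\gamma(1).$$

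*Proof sketch.* The lower bound applies Lemma 1 to a densest subset. For the upper bound, we subsample the agents at one of $m$ rates and split the sample into about $\chi^{1/m}$ blocks. With the checksum, a winner essentially has to outbid only her own block. The utility is then roughly the welfare of the sample minus the welfare of one block. These differences telescope over the $m$ rates. The full proof is in Appendix A.1.

For one item $\chi=n$. So at these values of $\gamma$, offline randomized mechanisms save only $O_\gamma(1)$ bits over $\mathcal M_{\rm ladder}$.

### 4.5 Where Checksums Fail

A checksum needs all the bids, and it needs exact data. For $k$ identical items, giving up either one makes the required length proportional to $k$, whatever prediction is used.

**Theorem 6.** *Consider $k$ identical items, with $L=\ln(n/k)>1$ and i.i.d. $\mathrm{Exp}(1)$ values. Suppose a $b$-bit scheme has expected utility at least $\gamma\,\mathbb E\,\mathrm{FB}$.*

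*(a) If the scheme is online, then $b\ln2\ge k(\gamma L-1-\ln L)$.*

*(b) Suppose the predictor reads only a noisy copy of $v$. Each entry is independently redrawn from $\mathrm{Exp}(1)$ with probability $\delta>0$, and the predictor is not told which entries were redrawn. Then $b\ln2\ge\delta k(\gamma L-1-\ln L)$, even offline.*

The proof is in Appendix A.2.

Naming the $\lceil\gamma k\rceil$ highest agents and serving them for free is a $\gamma$-consistent online scheme. For fixed $\gamma$, as $k$ and $n/k$ both grow, it uses $(\gamma+o(1))\,k\log(n/k)$ bits. This matches part (a). In that regime, the identity predictions advocated in [GMT26] are asymptotically optimal online. Offline, for $\gamma<1$, Corollary 4 shows that they are longer than necessary by a factor $\Omega(k)$.

**Discussion and open directions.** For $b<2b_0$, Theorem 3 and the trivial bound $\gamma_b\ge\gamma_0$ determine $\gamma_b$ only up to a factor $O(\log\log n)$. We do not know whether the term $b_0$ is needed in any environment. Theorems 1 and 5 do not cover the boundary values $\gamma=1/m$.

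Our bounds concern information alone. We make no claim that the offline mechanisms are computationally efficient, or that their predictions can be learned. Theorem 6(b) suggests a next question: the optimal prediction length as a function of both the environment and the predictor's error rate.

## A Proofs from Section 4

### A.1 Proof of Theorem 5

**Lower bound.** Let $D$ maximize $|D|/\mathrm{rk}(D)$ over nonempty sets, and call the maximum $\kappa$. Edmonds' covering theorem [E65] states that $\chi=\lceil\kappa\rceil$. So $\kappa\ge\chi/2$.

Put $g(p)=\mathbb E\,\mathrm{rk}(R_p\cap D)$. Every set $S$ satisfies $|\mathrm{span}(S)|\le\kappa\,\mathrm{rk}(S)$. Hence
$$g'(p)=\sum_{i\in D}\Pr\big[i\notin\mathrm{span}((R_p\cap D)\setminus\{i\})\big]\ge|D|-\mathbb E|\mathrm{span}(R_p\cap D)|\ge\kappa\,(\mathrm{rk}(D)-g(p)).$$
Since $g(0)=0$, this gives $g(p)\ge(1-e^{-\kappa p})\,\mathrm{rk}(D)$. Taking $w=\mathbf 1_D$ shows that $\eta(p)\ge1-e^{-\kappa p}$.

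Choose $C=C(\gamma)$ so that $\Delta=(m+1)\gamma(1-e^{-C})-1$ is positive. Let $q=(\kappa/C)^{1/m}$. If $q\le2$, then $\chi=O_\gamma(1)$ and there is nothing to prove. Otherwise Lemma 1 gives $2^b\ge\Delta(q-1)$. So $b\ge\frac1m\log\chi-O_\gamma(1)$.

**The scheme.** Choose $\varepsilon>0$ with $1/m-3\varepsilon\ge\gamma$. Let $\alpha=1+\varepsilon$, and let $T$ be the least prime with $\alpha^{1-T}\le\varepsilon$. Let $J=\lceil(\chi/\varepsilon)^{1/m}\rceil$. There will be at most $T^2J=O_\gamma(\chi^{1/m})$ messages.

The seed chooses $r$ uniformly from $\{0,\dots,m-1\}$ and draws a sample $A\sim R_{J^{-r}}$. Independently, it places each agent in a uniformly random block. Put $F_r=\mathbb E\,\mathrm{FB}(v\mathbf 1_{R_{J^{-r}}})$.

We run $\mathcal M_{\rm check}$. Rule $x^0$ selects the greedy basis of $A$ in decreasing order of rounded bids, with ties broken by name. Let $I$ be this basis at $v$. Then
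$$\sum_{i\in I}v_i\ge(1-\varepsilon)\,\mathrm{FB}(v\mathbf 1_A). \tag{5}$$
The rules $x^j$ depend on $r$.

**Case 1: $r\le m-2$.** Rule $x^j$ selects the greedy basis of $A\cap B_j$ in decreasing order of bids, with ties broken by name. For a set $S$, let
$$t_i(S)=\sup\big\{z\ge0:\ i\in\mathrm{span}\{l\in S\setminus\{i\}:v_l\ge z\}\big\},$$
where the supremum of the empty set is $0$. An agent $i\in A$ wins under $x^{j(i)}$ with any bid above $t_i(A\cap B_{j(i)})$. By Lemma 2, every $i\in I$ has
$$u_i\ge(1-\varepsilon)v_i-t_i(A\cap B_{j(i)}).$$

We bound these thresholds by a rank argument of the kind used for matroid prophet inequalities [KW12]. Since $I$ is independent, every set $S$ satisfies
$$\sum_{i\in I}t_i(S)=\int_0^\infty|\{i\in I:t_i(S)>z\}|\,dz\le\int_0^\infty\mathrm{rk}\{l\in S:v_l\ge z\}\,dz=\mathrm{FB}(v\mathbf 1_S).$$

Condition on $A$, which fixes $I$. For each $i$, the sets $(A\cap B_{j(i)})\setminus\{i\}$ and $(A\cap B_1)\setminus\{i\}$ have the same law. So the expected sum of the thresholds is at most $\mathbb E\,\mathrm{FB}(v\mathbf 1_{A\cap B_1})=F_{r+1}$. With (5),
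$$\mathbb E[U\mid r]\ge(1-2\varepsilon)F_r-F_{r+1}.$$

**Case 2: $r=m-1$.** Now $A\cap B_j\sim R_p$ with $p=J^{-m}\le\varepsilon/\chi$. We use the greedy contention resolution order of [CVZ14]. For every nonempty set $D$,
$$\sum_{i\in D}\Pr[i\in\mathrm{span}(R_p\cap D)]\le\chi\,\mathbb E\,\mathrm{rk}(R_p\cap D)\le\varepsilon|D| .$$
So some $i\in D$ is spanned with probability at most $\varepsilon$. Starting from $D=[n]$, place such an agent last, remove her, and repeat.

Rule $x^j$ selects the greedy basis of $A\cap B_j$ in this order, ignoring bids. Given $i\in A\cap B_j$, it selects $i$ with probability at least $1-\varepsilon$.

Under the same conditioning, each other agent is independently in one of three ordered states: outside $A$, in $A\setminus B_j$, or in $A\cap B_j$. The events "$i\in I$" and "$x^j$ selects $i$" are both decreasing in these states. By Harris' inequality they are nonnegatively correlated. When both occur, Lemma 2 gives $u_i\ge(1-\varepsilon)v_i$. With (5),
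$$\mathbb E[U\mid r=m-1]\ge(1-\varepsilon)^3F_{m-1}\ge(1-3\varepsilon)F_{m-1}.$$

**Final guarantee.** Average over $r$. The differences telescope, and $F_r\le F_0=\mathrm{FB}(v)$ for every $r$. Hence $\mathbb EU\ge(1/m-3\varepsilon)\,\mathrm{FB}(v)\ge\gamma\,\mathrm{FB}(v)$. ∎

### A.2 Proof of Theorem 6

We measure mutual information in nats. Both parts follow from one inequality.

**Lemma 5.** *Let the values be i.i.d. $\mathrm{Exp}(1)$, and let $L=\ln(n/k)>1$. Let each price $p_i\in[0,\infty]$ be a function of a random variable $Y_i$. Suppose that $\sum_i\Pr[v_i>p_i]\le k$ and $\sum_i\mathbb E(v_i-p_i)^+\ge\gamma\,\mathbb E\,\mathrm{FB}$, where $\gamma\in[0,1]$. Then*
$$\sum_iI(v_i;Y_i)\ge k(\gamma L-1-\ln L).$$

*Proof.* Let $\theta=1-1/L$ and $\psi(z,p)=\mathbf 1[z>p]\,(\theta(z-p)-\ln L)$. For fixed $p$ and $Z\sim\mathrm{Exp}(1)$,
$$\mathbb Ee^{\psi(Z,p)}=1-e^{-p}+\frac{e^{-p}}{L(1-\theta)}=1.$$
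The Donsker–Varadhan inequality therefore gives $I(v_i;Y_i)\ge\mathbb E\,\psi(v_i,p_i)$. Summing over agents,
$$\sum_iI(v_i;Y_i)\ge\theta\gamma\,\mathbb E\,\mathrm{FB}-k\ln L.$$
The expected sum of the top $k$ values is $k\big(1+\sum_{t=k+1}^n1/t\big)\ge kL$. Substituting this proves the lemma. ∎

**Part (a).** Let $\Omega$ consist of the seed, the private coins and the arrival order. It is independent of $v$. Number the agents by arrival time, and let $\mu$ be the message.

Agent $i$'s price is a function of $Y_i=(\Omega,\mu,v_1,\dots,v_{i-1})$, and at most $k$ agents accept. So Lemma 5 applies. By independence and the chain rule,
$$\sum_iI(v_i;Y_i)=\sum_iI(v_i;\mu\mid\Omega,v_1,\dots,v_{i-1})=I(v;\mu\mid\Omega)\le b\ln2 .$$

**Part (b).** Let $x$ be the rule selected by $(\omega,\mu)$. Draw an independent uniform $\xi\in(0,1)$, and set $p_i=\inf\{z\ge0:x_i(z,v_{-i})\ge\xi\}$. Then $\Pr[v_i>p_i]\le\mathbb Ex_i(v)$. By (1), $\mathbb E(v_i-p_i)^+=\mathbb Eu_i$. So Lemma 5 applies with $Y_i=(\omega,\xi,\mu,v_{-i})$.

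It remains to prove, for each fixed seed, that
$$\sum_iI(v_i;\mu,v_{-i})\le\frac{b\ln2}\delta. \tag{6}$$

Let $\tilde v$ be the predictor's copy. We may draw $\tilde v$ and $\mu$ first, and then an independent set $S\sim R_{1-\delta}$. The vector $v$ equals $\tilde v$ on $S$ and is drawn afresh elsewhere. Define
$$\Gamma(t)=\sum_i\mathbb E_{R\sim R_t}\,I(\tilde v_i;\mu,\tilde v_{R\setminus\{i\}}).$$
By data processing, the left side of (6) is at most $\Gamma(1-\delta)$. Each mutual information in the sum is nondecreasing in $R$, so $\Gamma$ is nondecreasing.

Let $g(R)=I(\mu;\tilde v_R)$. The entries of $\tilde v$ are independent, so
$$I(\tilde v_i;\mu,\tilde v_{R\setminus\{i\}})=g(R\cup\{i\})-g(R\setminus\{i\}).$$
Hence $\Gamma(t)=\frac d{dt}\mathbb E\,g(R_t)$. It follows that
$$\delta\,\Gamma(1-\delta)\le\int_{1-\delta}^1\Gamma(t)\,dt\le g([n])\le b\ln2 .$$
This proves (6). ∎
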